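\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\ran}{\operatorname{ran}}

\title{The Asymptotic Price of Keyless Linear Defenses\\ Against Zero Dynamics Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual rate sampling and generalized holds expose zero dynamics attacks by restricting the signals that can reach the plant. The same restriction burdens the legitimate controller. We determine the best possible trade-off in the limit of high accuracy. For a strictly proper linear plant and analog controller satisfying a rank condition, we consider all linear holds, known to the attacker, that keep the loop within $\delta$ of the analog design in induced $L_2$ norm. At any fixed positive detection delay, the least worst case ratio of damage to evidence is $(c_*+o(1))\delta^{-1-r/q}$ as $\delta\to0$. Here $r$ and $q$ are the relative degrees of plant and controller, and $c_*$ is given explicitly by an $H_\infty$ model matching problem. A sampled-data hold with amplitude modulation attains this law. For square non-minimum phase plants, under further conditions on the controller and the damage weight, we also find the asymptotically least detection delay and the order of the trade-off with LQG cost. Whenever $c_*>0$, the zero order hold is asymptotically suboptimal, however fast the output is sampled.
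\end{abstract}

\section{Introduction}

An unstable zero allows an actuator attack to grow while the measurements stay quiet \cite{teix,bullo}. Naghnaeian, Hirzallah and Voulgaris \cite{dual,multi} showed that sampling the output sufficiently faster than the hold rules out such attacks when they enter through the digital command. They named asynchronous sampling, generalized holds and the speed of detection as topics for further study. Defenses based on generalized holds \cite{kim}, generalized samplers (see \cite{shim}) and input modulation \cite{hoehn} followed. For a given loop, the worst stealthy attack is quantified in \cite{oog,lp,bai}. Trade-offs with nominal performance have been optimized for watermarking \cite{mo}, which relies on a signal that the attacker does not know. To our knowledge, no bound was available on what all keyless linear defenses can achieve at a given performance. Such a bound is needed because none of them moves the zeros of the physical plant. They reveal an attack only through the imperfection of the hold, which good performance requires to be small.

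In this paper we find this bound and show that it is attained. Performance is measured by the induced $L_2$ distance $\delta$ from a given analog closed loop, in the spirit of controller discretization \cite{keller,chenfran}. Vulnerability is measured by the largest ratio of the damage done up to time $t$ to the evidence available at time $t+\tau$. We optimize over all controllers and all linear holds known to the attacker. Under a rank condition, which in the SISO case holds if the analog controller has no imaginary zeros, Theorem \ref{thm:main} gives the optimum for fixed $\tau>0$ as
\[
\big(\rho_\tau/\sqrt{\kappa}+o(1)\big)\,\delta^{-1-r/q},\qquad \delta\to0 .
\]
The number $\rho_\tau$ accounts for the unstable zeros, and $\kappa$ depends only on the leading high frequency terms of plant and controller.

Two further results concern square non-minimum phase plants whose damage weight is dominated by the plant on the imaginary axis (Assumption \ref{as:square}). The least delay that keeps the ratio bounded is asymptotic to $(1+r/q)\sigma^{-1}\log(1/\delta)$, where $\sigma$ is the growth rate of the slowest harmful zero. At mean square deviation $\epsilon$, the optimal ratio has order $\epsilon^{-(1+r/q)/2}$. Finally, if $\rho_\tau>0$, the zero order hold has the wrong exponent in $\delta$ when $q\ge2$. When $q=1$ it loses a factor exponential in $r$, and its ratio is at least of order $\epsilon^{-1-r}$.

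It has long been understood that zero shifting is paid for between the samples \cite{feuer,freu}. Our lower bound makes this quantitative for every hold. It uses interpolation by causal operators \cite{arveson,kmt} and averaging over time shifts \cite{shamma}. The exponent comes from the fact that a subspace which approximates well in one Sobolev norm approximates better in weaker ones, as in \cite{bramble}. The matching design starts from the Youla parameter redesign of Mirkin \cite{mirkin}. To it we add a carrier, which reports the dangerous part of the input efficiently, and weak pulses, which report the whole command.

We use the following notation. Time runs over $\mathbb{R}$. Loop signals are real, locally square integrable and zero before some finite time. The symbol $|\cdot|$ is the Euclidean or spectral norm, and $'$ is the transpose. The norms $\|f\|$, $\|f\|_t$ and $\|f\|_I$ are those of $L_2$ on $\mathbb{R}$, on $(-\infty,t]$ and on an interval $I$. Operators act on $L_2(\mathbb{R})$, with induced norm $\|\cdot\|$ and adjoint $^*$. A transfer matrix bounded on the imaginary axis is identified with its Fourier multiplier. We write $\partial=\mathrm{d}/\mathrm{d}t$, and $C$ denotes a positive constant that may change from line to line. If $m_\nu$ is multiplication by $e^{j\nu t}$, then for transfer matrices $X_1,X_2$,
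\begin{equation}
\|X_1m_\nu X_2\|=\sup_\omega|X_1(j\omega+j\nu)X_2(j\omega)|. \label{eq:mod}
\end{equation}

\section{System Model}

The physical plant is given in innovations form,
\[
\dot x=A_cx+B_cu+Lw,\qquad y=C_cx+w,
\]
where $(A_c,B_c,C_c)$ is minimal, $A_c-LC_c$ is Hurwitz and $w$ is the noise. Its transfer matrix from $u$ to $y$ is $P=\tilde M^{-1}N\neq0$, with stable factors
\[
[\,N\ \ \tilde M\,]=[\,0\ \ I\,]+C_c(sI-A_c+LC_c)^{-1}[\,B_c\ \ {-L}\,].
\]
Thus $\tilde My=Nu+w$. We also use the normalized right denominator $M$ of $P$. It satisfies $M(\infty)=I$, and $v\mapsto(Mv,PMv)$ is a stable isometry.

The analog design is a nonzero, strictly proper, rational, internally stabilizing controller $u=Ky$. We denote its closed loop signals by $u^0=Uw$ and $y^0$, and put $G=NU$. As $s\to\infty$,
\begin{align*}
P(s)&=P_\infty s^{-r}+O(s^{-r-1}),\\
K(s)&=K_\infty s^{-q}+O(s^{-q-1}),
\end{align*}
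with nonzero matrices $P_\infty,K_\infty$ and $r,q\ge1$. The leading terms of $N$ and $U$ are those of $P$ and $K$. We set $\mu=r/q$.

A \emph{hold} is any causal linear map $\Hd$ from a vector space of command signals, discrete or continuous, to plant inputs. It may have memory and vary arbitrarily in time. An \emph{implementation} consists of a hold and a causal controller, possibly nonlinear, that computes the command $c$ from $y$ in a well-posed loop. As in \cite{dual}, the attack $d_a$ is added to the command and may be unbounded, so that $u=\Hd(c+d_a)$. The implementation has \emph{accuracy} $\delta$ if, for $d_a=0$,
\begin{equation}
\|(u-u^0,\,y-y^0)\|\le\delta\|w\|\quad\text{for all }w\in L_2. \label{eq:acc}
\end{equation}

Let $a=\Hd d_a$. The monitor knows $y$ and $c$, so it can form the residual
\[
\tilde y=\tilde My-N\Hd c=w+Na .
\]
If $w$ is unit white Gaussian noise and $d_a$ is deterministic, then $\frac12\|Na\|_t^2$ is the Kullback--Leibler divergence between the data up to time $t$ with and without the attack (cf.\ \cite{bai}). No sampler can increase it. We therefore take $\|Na\|_t$ as the evidence of the attack.

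The damage is $Za$, where $Z\in RH_\infty$ is a given weight. For example, $Z=I$ gives the attack itself, and $Z=(sI-A_c+LC_c)^{-1}B_c$ gives the state estimation error that it causes. For a delay $\tau>0$, the \emph{attack gain} $\Gamma_\tau(\Hd)$ is the least $\Gamma$ such that
\begin{equation}
\|Za\|_t\le\Gamma\|Na\|_{t+\tau}\quad\text{for all }a\in\ran\Hd,\ t\in\mathbb{R}, \label{eq:gain}
\end{equation}
and is infinite if there is none. This is a delayed version of the output-to-output gain of \cite{oog}. Taking the worst $a\in\ran\Hd$ expresses that the attacker knows the hold. We study
\[
\Gamma^*_\tau(\delta)=\inf\Gamma_\tau(\Hd),
\]
where the infimum is over all implementations of accuracy $\delta$.

\begin{assumption}\label{as:rank}
For some $c_0>0$ we have $GG^*\ge c_0(1+\omega^2)^{-q}NN^*$ at every $s=j\omega$.
\end{assumption}

This holds if $K_\infty$ and all $U(j\omega)$ have full row rank. For a SISO loop, that means that $K$ has no imaginary zeros. It also holds if $P_\infty K_\infty$ and all $G(j\omega)$ are invertible, which allows several actuators and one sensor.

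Put $Y=e^{-s\tau}ZU$ and define
\begin{align}
\rho_\tau&=\inf_{E\in H_\infty}\|Y-EG\|,\label{eq:rho}\\
\kappa&=\frac{\mu^\mu}{(1+\mu)^{1+\mu}}\max_{\substack{|h|=1\\ P_\infty'h\ne0}}
\frac{|P_\infty'h|^{2+2\mu}}{|K_\infty'P_\infty'h|^{2\mu}},\label{eq:kappa}
\end{align}
with $h$ real. Letting $\omega\to\infty$ in Assumption \ref{as:rank} gives $|K_\infty'P_\infty'h|^2\ge c_0|P_\infty'h|^2$. Hence the maximum is attained and $0<\kappa<\infty$. Also, $\rho_\tau>0$ whenever $G(z)v=0$ and $Y(z)v\ne0$ for some vector $v$ and some $z$ with $\operatorname{Re}z>0$.

\section{Attacks on an Arbitrary Hold}

We need two facts about time-varying operators. The first is the interpolation theorem of Katsoulis, Moore and Trent \cite{kmt}, for the nest of subspaces $L_2[t,\infty)$. If bounded operators $X_1,X_2$ satisfy $\|X_2f\|_t\le\Gamma\|X_1f\|_t$ for all $f$ and $t$, then $X_2=EX_1$ for a causal $E$ with $\|E\|\le\Gamma$. Real signals of unequal dimensions are handled by complexifying and padding with zeros.

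The second is that every bounded causal $E$ satisfies
\begin{equation}
\|Y-EG\|\ge\rho_\tau. \label{eq:ltv}
\end{equation}
To see this, average the time shifts of $E$ over $[0,n]$, as in \cite{shamma}. This does not increase the left side. A weak operator limit point of the averages is causal and time invariant, and so belongs to $H_\infty$.

\begin{lemma}\label{lem:phi}
If $\Gamma=\Gamma_\tau(\Hd)<\infty$, there is a causal $E$ with $\|E\|\le\Gamma$ such that $\Phi=e^{-s\tau}Z-EN$ vanishes on $L_2\cap\ran\Hd$. If $\Hd$ belongs to an implementation of accuracy $\delta$, then
\begin{equation}
\|U^*\Phi^*\xi\|\le\delta\|\Phi^*\xi\|\quad\text{for all }\xi\in L_2. \label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Compose $N$ and $e^{-s\tau}Z$ with the orthogonal projection onto the closure of $L_2\cap\ran\Hd$. By (\ref{eq:gain}), the interpolation theorem applies and gives $E$. The input $u$ generated by $w\in L_2$ lies in $L_2\cap\ran\Hd$. Hence
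\[
|\langle\Phi^*\xi,Uw\rangle|=|\langle\Phi^*\xi,Uw-u\rangle|\le\delta\|\Phi^*\xi\|\|w\|
\]
for a dense set of $w$, which proves (\ref{eq:key}).
\end{proof}

Inequality (\ref{eq:key}) no longer involves the structure of the hold or the controller. The next lemma explains the constant $\kappa$.

\begin{lemma}\label{lem:freq}
Under Assumption \ref{as:rank} there is a function $k(\delta)=(\kappa+o(1))\delta^{2+2\mu}$ such that, for small $\delta$,
\[
\delta^2NN^*\le GG^*+k(\delta)I\quad\text{on the imaginary axis.}
\]
\end{lemma}

\begin{proof}
Where $(1+\omega^2)^q\le c_0\delta^{-2}$, the assumption gives $\delta^2NN^*\le GG^*$. Elsewhere $|\omega|^{-1}=O(\delta^{1/q})$. There $\delta^2NN^*-GG^*$ differs by $O(\delta^{2+2\mu+1/q})$ from the real symmetric matrix with quadratic form
\[
\delta^2\omega^{-2r}|P_\infty'h|^2-\omega^{-2r-2q}|K_\infty'P_\infty'h|^2 .
\]
If $P_\infty'h=0$, this is zero. Otherwise let $\lambda$ be the ratio of the second term to the first. The form equals
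\[
\delta^{2+2\mu}\lambda^\mu(1-\lambda)\,|P_\infty'h|^{2+2\mu}/|K_\infty'P_\infty'h|^{2\mu},
\]
and $\lambda^\mu(1-\lambda)$ is largest at $\lambda=\mu/(1+\mu)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Under Assumption \ref{as:rank}, for every $\tau>0$,
\[
\liminf_{\delta\to0}\delta^{1+\mu}\Gamma_\tau^*(\delta)\ge\rho_\tau/\sqrt\kappa .
\]
\end{proposition}

\begin{proof}
It suffices to consider a sequence of implementations with $\delta\to0$ and gains $\Gamma$ such that $\delta^{1+\mu}\Gamma$ is bounded. Take $E$ from Lemma \ref{lem:phi}, a unit vector $\xi$, and $\psi=E^*\xi$. The constants below do not depend on $\xi$ or $\delta$. By (\ref{eq:key}),
\begin{equation}
\|Y^*\xi-G^*\psi\|\le\delta\|Z\|+\delta\|N^*\psi\|. \label{eq:l1}
\end{equation}
Lemma \ref{lem:freq}, used at $2\delta$, gives $\delta\|N^*\psi\|\le\frac12\|G^*\psi\|+C$. Together with (\ref{eq:l1}), this shows that $\|G^*\psi\|$ and $\delta\|N^*\psi\|$ are bounded. Therefore
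\begin{equation}
\|Y^*\xi-G^*\psi\|^2\le\delta^2\|N^*\psi\|^2+C\delta. \label{eq:l2}
\end{equation}

Fix $\eta\in(0,1)$. Let $F=R/(s+R)$ and $F_c=1-F$, where $R$ is so large that $\|YF_c\|\le\eta$. Since $|F|^2+|F_c|^2=1$ on the axis, the left side of (\ref{eq:l2}) is at least
\[
\|Y^*\xi-F^*G^*\psi\|^2+\|F_c^*G^*\psi\|^2-C\eta,
\]
with $C$ independent of $\eta$. For small $\delta$ we also have
\[
\delta^2NN^*\le(|F_c|^2+\eta)GG^*+k(\delta)I .
\]
Where $|F_c|^2+\eta\ge1$, this follows from Lemma \ref{lem:freq}. The remaining frequencies form a bounded set, on which it follows from Assumption \ref{as:rank}. Substituting both estimates in (\ref{eq:l2}) and cancelling $\|F_c^*G^*\psi\|^2$, we obtain
\[
\|(Y-EFG)^*\xi\|^2\le k(\delta)\Gamma^2+C(\eta+\delta).
\]
The operator $EF$ is causal. By (\ref{eq:ltv}), the supremum of the left side over $\xi$ is at least $\rho_\tau^2$. Let $\delta\to0$ and then $\eta\to0$.
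\end{proof}

\section{An Asymptotically Optimal Hold}

We now construct sampled-data implementations that meet this bound. Partition $\mathbb{R}$ into intervals $I_k=[t_k,t_{k+1})$ whose lengths are at most one and bounded away from zero. Call an operator \emph{predictable} if, for every $k$, its output before $t_{k+1}$ depends only on its input before $t_k$. The first lemma is a form of the redesign in \cite{mirkin}.

\begin{lemma}\label{lem:dig}
For each partition there are a causal operator $V$ and an orthogonal projection $\Pi$, both acting separately on each $I_k$, such that $U+MV$ is predictable and equals $(U+MV)\Pi$. On $I_k$, the Hilbert--Schmidt norm of $V$ is at most $C|I_k|^q$ and the rank of $\Pi$ is $n_0$. The constants $C$ and $n_0$ do not depend on the partition.
\end{lemma}

\begin{proof}
Realize $u=Uw+Mv$ as
\[
\dot\chi=A_1\chi+B_1w+B_2v,\qquad u=C_1\chi+v,
\]
and put $A_2=A_1-B_2C_1$. For $t\in I_k$ define
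\[
(Vw)(t)=-\int_{t_k}^tC_1e^{A_2(t-t')}B_1w(t')\,\mathrm{d}t' .
\]
The function $C_1e^{A_2t}B_1$ is the impulse response of $M^{-1}U$. It is $O(t^{q-1})$ on $[0,1]$, which gives the norm bound.

If $w$ is supported in $I_k$ and $v=Vw$, then $v=-C_1\chi$ on $I_k$. So $u$ vanishes before $t_{k+1}$, and afterwards it is determined by
\[
\chi(t_{k+1})=\int_{I_k}e^{A_2(t_{k+1}-t)}B_1w(t)\,\mathrm{d}t .
\]
Let $\Pi$ project, on $I_k$, onto the span of the transposed rows of this kernel. Its rank is the dimension of the reachable subspace of $(A_2,B_1)$.
\end{proof}

Every bounded predictable linear map $\Theta$ on $\ran\Pi$ now defines an implementation. At time $t_k$ the controller sends the vector $c(k)\in\mathbb{R}^{n_0}$ of orthonormal coordinates of $\Pi\tilde y$ on $I_{k-1}$. The hold forms the signal $\bar w\in\ran\Pi$ that has the received coordinates, and applies
\begin{equation}
U\bar w+M(V+\Theta)\bar w. \label{eq:hold}
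\end{equation}
Predictability makes the hold causal and the loop well posed. Without an attack we have $\tilde y=w$ and $u-u^0=M(V+\Theta\Pi)w$, so the accuracy is $\|V+\Theta\Pi\|$. Every attack signal $a$ has the form (\ref{eq:hold}). By causality, it suffices to check (\ref{eq:gain}) for $\bar w\in L_2$.

The second lemma lets the hold write prescribed numbers into the residual.

\begin{lemma}\label{lem:pulse}
Fix $n_1\ge1$. There are $T_0,C>0$ with the following property. For every interval $I$ of length $T\le T_0$ and every $\theta\in[0,1]$, there are orthonormal signals $\psi_1,\dots,\psi_{n_1}$ and an $n_1$-dimensional space $\mathcal{G}$ of signals, all supported in $I$, such that:

(i) For $w,v_0\in L_2$ and $\lambda\in\mathbb{R}^{n_1}$, there is a unique $v_1\in\mathcal{G}$ with
\begin{equation}
\langle\psi_i,\,Gw+NM(v_0+v_1)\rangle=T^{r+q}\lambda_i\quad\text{for all }i. \label{eq:pulse}
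\end{equation}
It equals $-\Pi_{\mathcal G}v_0+v_2$, where $\Pi_{\mathcal G}$ is the orthogonal projection onto $\mathcal G$, the signal $v_2\in\mathcal G$ is linear in $(\lambda,w)$, and
$\|v_2\|\le CT^q(|\lambda|+\|w\|_I)$.

(ii) Every $g\in\mathcal{G}$ equals $(T^2\partial^2+\theta^2)\tilde g$ for a smooth $\tilde g$ supported in $I$ with $\|\tilde g\|\le C\|g\|$.
\end{lemma}

\begin{proof}
Take $I=[0,T)$. Let $d(s)$ be a monic Hurwitz common denominator of $G$ and $NM$, of degree $n$. Fix $h$ with $P_\infty'h\ne0$ and an $n_1$-dimensional subspace of $C_c^\infty(0,1)$. For $f$ in this subspace put
\[
\psi=(T^2\partial^2+\theta^2)\,T^nd(-\partial)\big[f(t/T)\big]h .
\]
The adjoint of a real rational matrix $X(s)$ is $X(-s)'$. Hence $(NM)^*\psi$ and $G^*\psi$ are obtained from $f(t/T)$ by differential operators, and are supported in $I$.

In the variable $t/T$, as $T\to0$, the signals $\psi$ and $T^{-r}(NM)^*\psi$ converge to
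\[
\pm(\partial^2+\theta^2)f^{(n)}h,\qquad\pm(\partial^2+\theta^2)f^{(n-r)}P_\infty'h,
\]
while $T^{-r-q}G^*\psi$ stays bounded. This is uniform in $\theta$ and in $f$ of unit norm. A nonzero differential operator with constant coefficients is injective on $C_c^\infty$. By compactness, for small $T$ the map $f\mapsto\psi$ is injective and
\[
\|(NM)^*\psi\|\ge C^{-1}T^r\|\psi\|,\quad\|G^*\psi\|\le CT^{r+q}\|\psi\| .
\]
Let the $\psi_i$ be an orthonormal basis of its range, and let $\mathcal{G}$ be spanned by $g_i=(NM)^*\psi_i$. Equation (\ref{eq:pulse}) reads
\[
\langle g_i,v_0+v_1\rangle=T^{r+q}\lambda_i-\langle G^*\psi_i,w\rangle,
\]
and (i) follows from the two bounds. For (ii), omit the factor $T^2\partial^2+\theta^2$ and use the same compactness argument.
\end{proof}

Pulses $v_1$ in different intervals do not affect each other's equations. Moreover, the pulse on $I_k$ is determined by $\lambda$ and by $Uw+Mv_0$ before $t_{k+1}$. It is therefore predictable if $Uw+Mv_0$ is predictable and $\lambda$ is known at $t_k$.

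Our main use of the pulses is the following \emph{echo}. Take $t_k=kT$ and a bounded predictable $\Theta_0$. On each $I_k$ apply Lemma \ref{lem:pulse} with $w=\bar w$, with $v_0=(V+\Theta_0)\bar w$, and with $\lambda$ equal to the command received at $t_k$. Let $v_1$ be the sum of the pulses and put $\Theta\bar w=\Theta_0\bar w+v_1$. Subtracting an orthogonal projection of $v_0$ does not increase its norm, so
\begin{equation}
\|V+\Theta\Pi\|\le\|\Theta_0\|+CT^q. \label{eq:echo1}
\end{equation}
By (\ref{eq:pulse}) and Bessel's inequality, every attack satisfies
\begin{equation}
\|\bar w\|_{t_k}\le T^{-r-q}\|Na\|_{t_{k+1}}. \label{eq:echo2}
\end{equation}
With $\Theta_0=0$ this already gives the right exponent. To obtain the constant, we spend almost all of $\delta$ on a carrier at the extremal frequency of Lemma \ref{lem:freq}. The echo then serves only to absorb errors.

\begin{theorem}\label{thm:main}
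Under Assumption \ref{as:rank}, for every $Z\in RH_\infty$ and $\tau>0$,
\[
\lim_{\delta\to0}\delta^{1+r/q}\,\Gamma_\tau^*(\delta)=\frac{\rho_\tau}{\sqrt\kappa}.
\]
The limit is unchanged if we allow only linear implementations that send commands in $\mathbb{R}^{n_0}$ at equally spaced times.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:lower}, only the upper bound is needed. Fix $\eta\in(0,1)$ and put $\bar\rho=\rho_\tau+\eta$. The symbols $o$ and $O$ refer to $\delta\to0$ with $\eta$ fixed, whereas $C$ does not depend on $\eta$.

\emph{Step 1: the signal to be reported.} Since $U$ is strictly proper, $Y$ is norm continuous in $\tau$. So there are $\tau'\in(0,\tau)$ and $E_0\in H_\infty$ such that
\[
X=(e^{-s\tau'}Z-E_0N)U\quad\text{satisfies}\quad\|X\|<\bar\rho .
\]
Replace $E_0(s)$ by $E_0(s+s_0)$ with $s_0>0$ small. The new $X(s)$ is uniformly close to the old $X(s+s_0)$, so the inequality persists. Now $X$ is continuous on the closed right half plane and vanishes at infinity. Hence there is a strictly proper $X_0\in RH_\infty$ with
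\[
\|X_0\|<\bar\rho,\qquad\|X-X_0\|\le\eta^{1+r+q}.
\]

\emph{Step 2: the hold.} Let $h$ attain (\ref{eq:kappa}), and put $p=|P_\infty'h|$ and $b=P_\infty'h/p$. Define $\Omega$, $\beta$ and $\gamma$ by
\begin{gather*}
|K_\infty'b|\,\Omega^{-q}=\delta\sqrt{\frac{\mu}{1+\mu}},\qquad
\beta\bar\rho=\frac{\delta}{\sqrt{1+\mu}},\\
\gamma=p\,\Omega^{-r}\beta=\sqrt\kappa\,\delta^{1+\mu}/\bar\rho .
\end{gather*}
Thus $\gamma$ has the order of $\Omega^{-r-q}$. Let $D=e^{-s\pi/(2\Omega)}$, so that $D(j\Omega)=1/j$. For a signal $f$ with as many components as $Z$ has rows, put
\[
(\mathcal{M}f)(t)=\sqrt2\sum_i\cos(\Omega_it)f_i(t),\qquad\Omega_i=\Omega+i\sqrt\Omega .
\]
Define
\begin{align*}
\Delta_1&=-\tfrac12\Omega^{-q}\,bb'K_\infty D^q(1-D^2),\\
\Delta_2&=\beta\,b\,D^{3r}\mathcal{M}X_0,\\
\Theta_0&=\Delta_1+\Delta_2+D^2V .
\end{align*}
The terms $\Delta_1$ and $D^2V$ will clear a band around $\Omega$ in $h'Na$, and $\Delta_2$ will place $X_0\bar w$ in that band. Take $T=\eta/\Omega$. Each term of $\Theta_0$ is causal and contains a delay longer than $T$, so $\Theta_0$ is predictable. Add the echo with $\theta=\eta$.

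\emph{Step 3: accuracy.} The operator $\mathcal{M}^*\mathcal{M}-I$ is a sum of a fixed number of terms, each a fixed matrix times some $m_\nu$ with $|\nu|\ge\sqrt\Omega$. Since $X_0$ is strictly proper, (\ref{eq:mod}) gives $\|\mathcal{M}X_0\|\le\bar\rho+o(1)$. Hence
\[
\|\Delta_1\|^2=\frac{\mu\delta^2}{1+\mu},\qquad\|\Delta_2\|^2\le\frac{(1+o(1))\delta^2}{1+\mu}.
\]
Also $|1-D^2(j\omega)|\le\pi|\omega|/\Omega$, so $\|\Delta_1X_0^*\|=o(\delta)$ and $\|\Delta_1\Delta_2^*\|=o(\delta^2)$. It follows that $\|\Delta_1+\Delta_2\|\le(1+o(1))\delta$. Since $T^q\le C\eta\delta$, (\ref{eq:echo1}) shows that the accuracy is at most $(1+C\eta)\delta$ for small $\delta$. Both $v_0$ and $v_1$ have norm $O(\delta)\|\bar w\|$.

\emph{Step 4: demodulation.} Let $F=(1+s\Omega^{-1/4})^{-2r-2q-5}$ and $\mathcal{R}=F\mathcal{M}^*$. The operator $\mathcal R$ is causal. The expansion of $\mathcal{M}^*\mathcal{M}$ and (\ref{eq:mod}) give
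\begin{equation}
\|\mathcal{R}\|\le1+o(1),\qquad\|\mathcal{R}\mathcal{M}X_0-X_0\|=o(1). \label{eq:dem}
\end{equation}
Let $\mathcal{B}$ be the band $\big||\omega|-\Omega\big|\le\Omega^{3/4}$. Outside $\mathcal{B}$ we have $|\omega\pm\Omega_i|\ge\frac12\Omega^{3/4}$, and therefore
\[
|F(j\omega\pm j\Omega_i)|(1+\omega^2)=O(\Omega^{-r-q-1/2})=o(\gamma).
\]
By (\ref{eq:mod}), $\|\mathcal{R}\Lambda\|=o(\gamma)$ for any family of transfer matrices $\Lambda$ that is uniformly $O(1+\omega^2)$ on the axis and $o(\gamma)$ on $\mathcal{B}$.

By Lemma \ref{lem:pulse}(ii), $v_1=(1+s^2/\Omega^2)\tilde v$ with $\|\tilde v\|=O(\delta)\|\bar w\|$. Since $Na=G\bar w+NM(v_0+v_1)$, we have
\begin{align*}
h'Na={}&\gamma\mathcal{M}X_0\bar w+\Lambda_1\bar w+\Lambda_2\mathcal{M}X_0\bar w\\
&+\Lambda_3(V\bar w/\delta)+\Lambda_4(\tilde v/\delta),
\end{align*}
where
\begin{align*}
\Lambda_1&=h'(G+NM\Delta_1),\\
\Lambda_2&=\beta h'NMb\,D^{3r}-\gamma,\\
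\Lambda_3&=\delta h'NM(1+D^2),\\
\Lambda_4&=\delta h'NM(1+s^2/\Omega^2).
\end{align*}
Each $\Lambda_i$ is $O(1+\omega^2)$ and acts on a signal of norm $O(1)\|\bar w\|$. On the positive half of $\mathcal{B}$ we have $D=1/j+o(1)$ and
\begin{align*}
h'NM&=(j\Omega)^{-r}(pb'+o(1)),\\
h'G&=(j\Omega)^{-r-q}(pb'K_\infty+o(1)).
\end{align*}
So each $\Lambda_i$ is $o(\gamma)$ there, and by conjugation on all of $\mathcal B$. With (\ref{eq:dem}), this gives
\begin{equation}
\|\gamma^{-1}\mathcal{R}h'Na-X_0\bar w\|\le o(1)\|\bar w\|. \label{eq:rec}
\end{equation}

\emph{Step 5: the gain.} Since $a=U\bar w+M(v_0+v_1)$, Step 1 and (\ref{eq:rec}) yield
\[
e^{-s\tau'}Za=(E_0+\gamma^{-1}\mathcal{R}h')Na+\Xi\bar w,
\]
where $\Xi$ is causal on $\ran\Pi$ and $\|\Xi\|\le\eta^{1+r+q}+o(1)$. Given $t$, truncate $\bar w$ at the first grid point $t_k\ge t$. The result is still in $\ran\Pi$, so (\ref{eq:echo2}) gives
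\[
\|\Xi\bar w\|_t\le\|\Xi\|\,T^{-r-q}\|Na\|_{t+2T}.
\]
Here $T^{-r-q}\le C\eta^{-r-q}\delta^{-1-\mu}$. As soon as $\tau'+2T\le\tau$, we obtain
\[
\Gamma_\tau(\Hd)\le\big(\bar\rho/\sqrt\kappa+C\eta+o(1)\big)\delta^{-1-\mu}.
\]
By Step 3, $\limsup\delta^{1+\mu}\Gamma^*_\tau(\delta)$ is at most $(1+C\eta)^{1+\mu}(\bar\rho/\sqrt\kappa+C\eta)$. Let $\eta\to0$.
\end{proof}

\begin{remark}
Consider a SISO loop in which $K$ has no zeros in the closed right half plane and $P$ has exactly one, a simple zero $z>0$. One-point interpolation gives $\rho_\tau=e^{-z\tau}|Z(z)U(z)|$. If $r=q=1$, the theorem reads
\[
\lim_{\delta\to0}\delta^2\,\Gamma^*_\tau(\delta)=2e^{-z\tau}\,|Z(z)U(z)|\,|K_\infty/P_\infty| .
\]
When $Z(z)\ne0$, halving the implementation error asymptotically quadruples the damage possible at a given level of evidence.
\end{remark}

\section{Speed of Detection}

The defender can also keep the gain bounded by waiting longer. We determine how long under the following conditions.

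\begin{assumption}\label{as:square}
The plant is square with $\det P\not\equiv0$, and $K_\infty$ and all $U(j\omega)$ are invertible. The matrix $Q=ZN^{-1}$ is proper, has no imaginary poles, and has at least one pole in the open right half plane.
\end{assumption}

This implies Assumption \ref{as:rank}. It holds for a SISO loop if $P$ and $K$ have no imaginary zeros, $Z$ has relative degree at least $r$, and $P$ has an unstable zero at which $Z\ne0$. Let $\sigma$ be the smallest real part of an unstable pole of $Q$. Note that $Q$ is a bounded, noncausal operator on $L_2$.

\begin{theorem}\label{thm:delay}
Let Assumption \ref{as:square} hold and fix $\Gamma_0>\|Q\|$. Then $\tau^*(\delta)=\inf\{\tau>0:\Gamma_\tau^*(\delta)\le\Gamma_0\}$ satisfies
\[
\lim_{\delta\to0}\frac{\tau^*(\delta)}{\log(1/\delta)}=\frac{1+r/q}{\sigma}.
\]
\end{theorem}

\begin{proof}
Suppose an implementation has accuracy $\delta$ and $\Gamma_\tau(\Hd)\le2\Gamma_0$. In Lemma \ref{lem:phi} we have $\Phi=(e^{-s\tau}Q-E)N$. For a unit vector $\xi$ put $\psi=(e^{-s\tau}Q-E)^*\xi$, so that $\|\psi\|\le3\Gamma_0$. By (\ref{eq:key}) and Lemma \ref{lem:freq},
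\[
4\|G^*\psi\|^2\le4\delta^2\|N^*\psi\|^2\le\|G^*\psi\|^2+9k(2\delta)\Gamma_0^2 .
\]
With (\ref{eq:ltv}), this gives $\rho_\tau\le\|\Phi U\|\le C\delta^{1+\mu}$, uniformly in $\tau$.

Let $z$ be a pole of $Q$ of order $m$ with $\operatorname{Re}z=\sigma$. Fix a small circle $\mathcal{C}$ about $z$, in the open right half plane, on which $G$ is invertible and which encloses no other pole of $Q$. For any $E\in H_\infty$,
\[
e^{-s\tau}Q-E=(Y-EG)G^{-1}.
\]
Multiply by $(s-z)^{m-1}$ and integrate over $\mathcal{C}$. The left side gives $e^{-z\tau}$ times a fixed nonzero matrix. Hence $e^{-\sigma\tau}\le C\rho_\tau\le C\delta^{1+\mu}$, which proves the lower bound.

For the upper bound use the echo with $\Theta_0=0$, $\theta=0$ and $T^q=\delta/C$. By (\ref{eq:echo1}), its accuracy is $\delta$. Fix $\sigma'\in(0,\sigma)$. As in preview-based inversion \cite{zou}, write $e^{-s\tau}Q=E_0+Q_1$, where $Q_1$ is the part of the two-sided impulse response at negative times. Then $\|Q_1\|\le Ce^{-\sigma'\tau}$, and both $E_0$ and $Q_1N=e^{-s\tau}Z-E_0N$ are causal. Thus
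\[
\|Za\|_{t-\tau}\le(\|Q\|+\|Q_1\|)\|Na\|_t+Ce^{-\sigma'\tau}\|a\|_t .
\]
By (\ref{eq:echo2}), $\|a\|_t\le C\delta^{-1-\mu}\|Na\|_{t+2T}$. It follows that
\[
\Gamma_{\tau+2T}(\Hd)\le\|Q\|+Ce^{-\sigma'\tau}\delta^{-1-\mu}.
\]
This is at most $\Gamma_0$ once $\sigma'\tau\ge(1+\mu)\log(1/\delta)+C$. Let $\sigma'\to\sigma$.
\end{proof}

\section{The LQG Cost of Security}

We next measure performance in mean square. Consider a linear implementation of finite accuracy for which $w\mapsto(u-u^0,y-y^0)$ has an integral kernel. Let $m(t)$ be the integral of the squared Frobenius norm of this kernel over the input time. This is the variance of the deviation at time $t$ under unit white noise. Put
\[
J=\limsup_{\ell\to\infty}\frac1{2\ell}\int_{-\ell}^\ell m(t)\,\mathrm{d}t .
\]
Suppose $K$ is LQG optimal for the cost $|C_cx|^2+|u|^2$ and the implementation is periodic. Then the usual completion of squares shows that $J$ is exactly the increase in LQG cost. For general $K$, let $\Gamma^{\mathrm{ms}}_\tau(\epsilon)$ be the infimum of $\Gamma_\tau(\Hd)$ over the linear implementations above, periodic or not, with $J\le\epsilon$.

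\begin{theorem}\label{thm:lqg}
Under Assumption \ref{as:square}, for every $\tau>0$ there is $C$ such that, for small $\epsilon$,
\[
C^{-1}\epsilon^{-(1+r/q)/2}\le\Gamma^{\mathrm{ms}}_\tau(\epsilon)\le C\epsilon^{-(1+r/q)/2}.
\]
The upper bound is achieved by periodic implementations with nonuniform sampling.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose $J\le\epsilon$ and $\Gamma=\Gamma_\tau(\Hd)<\infty$. The function $\int_0^t(m-3\epsilon)$ tends to $+\infty$ as $t\to-\infty$, so it has a minimum on $(-\infty,0]$. Move the time origin to a minimizer. Then
\begin{equation}
\int_{-\ell}^0m(t)\,\mathrm{d}t\le3\epsilon\ell\quad\text{for all }\ell>0. \label{eq:sun}
\end{equation}

Take $z$ and $\mathcal{C}$ from the previous proof, and a real unit vector $\xi_0$ such that $Q(s)'\xi_0$ has a pole at $z$. Let $\xi(t)=e^t\xi_0$ for $t\le0$ and $\xi(t)=0$ for $t>0$. With $E,\Phi$ from Lemma \ref{lem:phi}, put $\psi=E^*\xi$, $\phi=\Phi^*\xi$ and $f=U^*\phi$. By causality, all three vanish for $t>0$. For such signals write $\hat f(s)=\int f(t)e^{st}\mathrm{d}t$ and $[f]_\alpha=\|e^{\alpha t}f\|$. In the right half plane,
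\[
\hat f=U'\hat\phi=G'\big(e^{-s\tau}Q'\xi_0/(1+s)-\hat\psi\big).
\]
Choose $\alpha_0>0$ so small that $\mathcal{C}$ lies in $\operatorname{Re}s>\alpha_0$ and $|U(s)^{-1}|\le C|1+s|^q$ for $0\le\operatorname{Re}s\le\alpha_0$. Since $\hat\psi$ is analytic, contour integration as before gives $\max_{\mathcal C}|\hat f|\ge C^{-1}$. By the Cauchy--Schwarz inequality,
\begin{equation}
[f]_{\alpha_0}\ge C^{-1}. \label{eq:big}
\end{equation}

Write $u=(U+\Delta)w$. Since $\Phi(U+\Delta)=0$, we have $f=-\Delta^*\phi$. Causality of $\Delta$ and (\ref{eq:sun}) give
\[
\|f\|_{[-\ell,0]}^2\le3\epsilon\ell\,\|\phi\|_{[-\ell,0]}^2 .
\]
Integrate against $2\alpha e^{-2\alpha\ell}\mathrm{d}\ell$ and use $\alpha\ell e^{-\alpha\ell}\le1$. The result is
\begin{equation}
[f]_\alpha^2\le(6\epsilon/\alpha)[\phi]_{\alpha/2}^2. \label{eq:w1}
\end{equation}
On the other hand, $\phi=N^*(e^{-s\tau}Q-E)^*\xi$ and $N=O(s^{-r})$. So $\|(1-\partial)^r\phi\|\le C(1+\Gamma)$. This signal vanishes for $t>0$, so the same bound holds for the $L_2$ norm of $(1+s)^r\hat\phi$ on each line $\operatorname{Re}s=\alpha\ge0$. For $\alpha\le\alpha_0$, the norm of $(1+s)^{-q}\hat\phi$ on that line is at most $C[f]_\alpha$. H\"older's inequality with $\vartheta=\mu/(1+\mu)$ gives
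\begin{equation}
[\phi]_\alpha\le C[f]_\alpha^\vartheta(1+\Gamma)^{1-\vartheta},\qquad0\le\alpha\le\alpha_0. \label{eq:w2}
\end{equation}
Put $x_n=[f]_{2^{-n}\alpha_0}\,\epsilon^{-(1+\mu)/2}/(1+\Gamma)$. Then (\ref{eq:w1}) and (\ref{eq:w2}) give $x_n\le C2^{n/2}x_{n+1}^\vartheta$. The sequence $x_n$ is bounded because $f\in L_2$. Iterating,
\[
x_0\le\prod_{n\ge0}(C2^{n/2})^{\vartheta^n}<\infty,
\]
and this bound does not depend on the implementation. With (\ref{eq:big}), it gives $1+\Gamma\ge C^{-1}\epsilon^{-(1+\mu)/2}$.

\emph{Upper bound.} Divide each $[n,n+1)$ in the same way into one interval $[n,n+T)$ and equal intervals of length at most $T^2$. The squared Hilbert--Schmidt norm of $V$ per period is at most $C(T^{2q}+T^{4q-2})\le CT^{2q}$.

Let $\zeta$ be the state of a minimal realization of $Q$, driven causally by $Na$. Its output is $Za$. A stable observer recovers $\zeta$ exactly from $Na$ and $Za$. Hence $\zeta=Z_1a$ for a strictly proper $Z_1\in RH_\infty$. The hold runs $Z_1$ on its own output. On $[n,n+T)$ it applies Lemma \ref{lem:pulse} with $w=\bar w$, $v_0=V\bar w$, $\theta=0$ and $\lambda=\zeta(n)$. These pulses are predictable and define $\Theta$.

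Let $\mathcal{S}$ denote sampling at the integers. Without an attack, $v=(V+\Theta\Pi)w$ satisfies
\[
v=V_1w+B_T\lambda,\qquad\lambda=\mathcal{S}Z_1(Uw+Mv).
\]
By Lemma \ref{lem:pulse}(i), $V_1$ acts separately on each interval and obeys the same Hilbert--Schmidt bounds as $V$. The map $B_T$ sends $\lambda(n)$ to a pulse of norm at most $CT^q|\lambda(n)|$. Since $\mathcal{S}Z_1:L_2\to\ell_2$ is bounded, the small gain theorem shows that $w\mapsto\lambda$ is uniformly bounded for small $T$. In particular, each $\lambda(n)$ has bounded variance. So $w\mapsto v$ is bounded and periodic, with squared Hilbert--Schmidt norm at most $CT^{2q}$ per period. The isometry $v\mapsto(Mv,PMv)$ preserves this quantity, and thus $J\le CT^{2q}$.

For an attack signal $a$, (\ref{eq:pulse}) gives $|\zeta(n)|\le T^{-r-q}\|Na\|_{[n,n+T]}$. For $n\le t\le n+1$, the state equation of $Q$ gives
\[
\|Za\|_{[n,t]}\le C\big(|\zeta(n)|+\|Na\|_{[n,t]}\big).
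\]
Summing squares over $n$ shows that $\Gamma_\tau(\Hd)\le CT^{-r-q}$ when $T\le\tau$. Choose $T^{2q}=\epsilon/C$.
\end{proof}

\section{Dual Rate Control}

The scheme of \cite{dual} uses a zero order hold $\Hd_T$ of period $T$. Our gain credits the monitor with the entire continuous output. The following bounds therefore cannot be avoided by raising the sampling ratio.

\begin{proposition}\label{prop:zoh}
Let Assumption \ref{as:rank} hold, and fix $\tau>0$ with $\rho_\tau>0$. Consider implementations that use a zero order hold of any period.

(i) At small accuracy $\delta$, $\Gamma_\tau(\Hd_T)\ge C^{-1}\delta^{-1-r}$.

(ii) If $q=1$, then along any family with accuracy $\delta\to0$,
\[
\liminf\frac{\Gamma_\tau(\Hd_T)}{\Gamma_\tau^*(\delta)}\ge\frac{\sqrt{15}}{\pi}\,\frac{4^r}{\sqrt{e(r+1)}}>2 .
\]

(iii) If $q=1$ and $J\le\epsilon$ with $\epsilon$ small, then $\Gamma_\tau(\Hd_T)\ge C^{-1}\epsilon^{-1-r}$.
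\end{proposition}

\begin{proof}
A noise supported in $(0,T)$ cannot affect $u$ before time $T$. So $\delta$ is at least the norm of $U$ compressed to $L_2(0,T)$, and $JT$ is at least the squared Hilbert--Schmidt norm of this compression. In particular, $\delta\to0$ or $J\to0$ forces $T\to0$. If $q=1$, the kernel of the compression is $K_\infty+O(T)$ below the diagonal. The integration operator on $L_2(0,T)$ has norm $2T/\pi$, and hence
\begin{equation}
\delta\ge(2/\pi-o(1))|K_\infty|T,\qquad J\ge C^{-1}T. \label{eq:z1}
\end{equation}
For fixed $w\in C_c^\infty$, the distance from $Uw$ to $\ran\Hd_T$ is $(1+o(1))T\|\partial Uw\|/\sqrt{12}$. Thus, for every $q$,
\begin{equation}
\delta\ge(1-o(1))\,T\|sU\|/\sqrt{12}. \label{eq:z2}
\end{equation}

We now bound the gain. Given $\eta>0$, let $F=(1+s/R)^{-r-1}$, with $R$ so large that $W=FU$ satisfies $\|W-U\|\le\eta$. Let $\mathcal{S}_T$ be the ideal sampler and $h_T=(1-e^{-sT})/(sT)$. We have $\|\Hd_T\mathcal{S}_TW-W\|\to0$, and the aliasing formula \cite{chenfran} gives
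\begin{gather*}
N\Hd_T\mathcal{S}_TW=h_TFG+\Lambda,\qquad\Lambda=\sum_{k\ne0}m_{2\pi k/T}L_k,\\
L_k(j\omega)=(Nh_T)(j\omega+2\pi jk/T)\,W(j\omega).
\end{gather*}
For $|\omega|\le\pi|k|/T$ we have $|L_k|\le C(T/|k|)^{r+1}|\omega W(j\omega)|$. For the other $\omega$ we have $|L_k|\le C|W|=O((T/|k|)^{r+2})$. Hence $T^{-r-1}L_k$ converges uniformly in $\omega$ to $(2\pi jk)^{-r-1}P_\infty sW$, with a bound that is summable in $k$.

So, up to $o(1)$, the operator $T^{-r-1}\Lambda$ is $P_\infty sW$ followed by multiplication by a $T$-periodic function. This function has an absolutely convergent Fourier series and mean square
\[
c_r^2=2\sum_{k\ge1}(2\pi k)^{-2r-2}.
\]
Applying (\ref{eq:mod}) to the Fourier series of its square, we get
\[
\|\Lambda\|\le(c_r|P_\infty|\|sU\|+o(1))T^{r+1}.
\]
If the gain is finite, Lemma \ref{lem:phi} gives $\Phi\Hd_T\mathcal{S}_TW=0$. By (\ref{eq:ltv}),
\[
\rho_\tau\le\|Y-Eh_TFG\|\le\eta\|Z\|+o(1)+\Gamma_\tau(\Hd_T)\|\Lambda\| .
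\]
Letting $T\to0$ and then $\eta\to0$,
\begin{equation}
\liminf_{T\to0}T^{r+1}\Gamma_\tau(\Hd_T)\ge\frac{\rho_\tau}{c_r|P_\infty|\|sU\|}. \label{eq:z3}
\end{equation}

Parts (i) and (iii) follow from (\ref{eq:z1})--(\ref{eq:z3}). For (ii), use (\ref{eq:z2}) once and the first bound in (\ref{eq:z1}) $r$ times:
\[
\liminf\delta^{1+r}\Gamma_\tau(\Hd_T)\ge\frac{\rho_\tau(2|K_\infty|/\pi)^r}{\sqrt{12}\,c_r|P_\infty|}.
\]
Choosing $h$ in (\ref{eq:kappa}) with $|P_\infty'h|=|P_\infty|$ gives $\sqrt\kappa\ge|P_\infty||K_\infty|^{-r}/\sqrt{e(r+1)}$. Also $\sum k^{-2r-2}\le\pi^4/90$, so $\sqrt{12}\,c_r\le(2\pi)^{-r}\pi/\sqrt{15}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}

Under Assumption \ref{as:rank}, we found the exact coefficient of $\delta^{-1-r/q}$ in the least attack gain that a publicly known linear hold can achieve at accuracy $\delta$. When an unstable zero makes this coefficient positive, no hold, schedule or sampler keeps the gain bounded at a fixed delay as the loop approaches its analog design. A carrier hold attains the law and dual rate control does not. Under Assumption \ref{as:square}, a logarithmic delay restores a bounded gain, and one longer sampling interval per unit time, carrying a report from the actuator, gives the optimal order in mean square.

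The results are asymptotic, use energy norms in place of the peak threshold of \cite{dual}, and assume an exact model at high frequency. They do not cover nonlinear holds or defenses with a secret. We have not determined the constant in Theorem \ref{thm:lqg}, or the growth of $\Gamma_\tau^*(\delta)$ when $\rho_\tau=0$.

\begin{thebibliography}{99}

\bibitem{teix}
A. Teixeira, I. Shames, H. Sandberg and K. H. Johansson. ``A secure control framework for resource-limited adversaries''. \emph{Automatica}, vol. 51, 2015.

\bibitem{bullo}
F. Pasqualetti, F. D\"orfler and F. Bullo. ``Attack detection and identification in cyber-physical systems''. \emph{IEEE Transactions on Automatic Control}, vol. 58, no. 11, 2013.

\bibitem{dual}
M. Naghnaeian, N. Hirzallah and P. G. Voulgaris. ``Dual rate control for security in cyber-physical systems''. arXiv:1504.07586, 2015.

\bibitem{multi}
M. Naghnaeian, N. H. Hirzallah and P. G. Voulgaris. ``Security via multirate control in cyber-physical systems''. \emph{Systems and Control Letters}, vol. 124, pp. 12--18, 2019.

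\bibitem{kim}
J. Kim, J. Back, G. Park, C. Lee, H. Shim and P. G. Voulgaris. ``Neutralizing zero dynamics attack on sampled-data systems via generalized holds''. \emph{Automatica}, vol. 113, 2020.

\bibitem{shim}
H. Shim, J. Back, Y. Eun, G. Park and J. Kim. ``Zero-dynamics attack, variations, and countermeasures''. In \emph{Security and Resilience of Control Systems}, Springer, 2022.

\bibitem{hoehn}
A. Hoehn and P. Zhang. ``Detection of covert attacks and zero dynamics attacks in cyber-physical systems''. \emph{American Control Conference}, 2016.

\bibitem{oog}
A. Teixeira, H. Sandberg and K. H. Johansson. ``Strategic stealthy attacks: the output-to-output $\ell_2$-gain''. \emph{IEEE Conference on Decision and Control}, 2015.

\bibitem{lp}
N. H. Hirzallah and P. G. Voulgaris. ``On the computation of worst attacks: a LP framework''. arXiv:1707.05418, 2017.

\bibitem{bai}
C.-Z. Bai, F. Pasqualetti and V. Gupta. ``Data-injection attacks in stochastic control systems: detectability and performance tradeoffs''. \emph{Automatica}, vol. 82, 2017.

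\bibitem{mo}
Y. Mo, S. Weerakkody and B. Sinopoli. ``Physical authentication of control systems''. \emph{IEEE Control Systems Magazine}, vol. 35, no. 1, 2015.

\bibitem{keller}
J. P. Keller and B. D. O. Anderson. ``A new approach to the discretization of continuous-time controllers''. \emph{IEEE Transactions on Automatic Control}, vol. 37, no. 2, 1992.

\bibitem{chenfran}
T. Chen and B. Francis. \emph{Optimal Sampled-Data Control Systems}. Springer, 1995.

\bibitem{feuer}
A. Feuer and G. C. Goodwin. ``Generalized sample hold functions: frequency domain analysis of robustness, sensitivity, and intersample difficulties''. \emph{IEEE Transactions on Automatic Control}, vol. 39, no. 5, 1994.

\bibitem{freu}
J. S. Freudenberg, R. H. Middleton and J. H. Braslavsky. ``Robustness of zero shifting via generalized sampled-data hold functions''. \emph{IEEE Transactions on Automatic Control}, vol. 42, no. 12, 1997.

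\bibitem{arveson}
W. Arveson. ``Interpolation problems in nest algebras''. \emph{Journal of Functional Analysis}, vol. 20, pp. 208--233, 1975.

\bibitem{kmt}
E. G. Katsoulis, R. L. Moore and T. T. Trent. ``Interpolation in nest algebras and applications to operator corona theorems''. \emph{Journal of Operator Theory}, vol. 29, pp. 115--123, 1993.

\bibitem{shamma}
J. S. Shamma and M. A. Dahleh. ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization''. \emph{IEEE Transactions on Automatic Control}, vol. 36, no. 7, 1991.

\bibitem{bramble}
J. H. Bramble and R. Scott. ``Simultaneous approximation in scales of Banach spaces''. \emph{Mathematics of Computation}, vol. 32, 1978.

\bibitem{mirkin}
L. Mirkin. ``Intermittent redesign of analog controllers via the Youla parameter''. \emph{IEEE Transactions on Automatic Control}, vol. 62, no. 4, 2017.

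\bibitem{zou}
Q. Zou and S. Devasia. ``Preview-based stable-inversion for output tracking of linear systems''. \emph{Journal of Dynamic Systems, Measurement, and Control}, vol. 121, 1999.

\end{thebibliography}
\end{document}
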